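# A Short Proof of Q-Linear Convergence of a Projection-Type Method for the Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the projection-type method of Sun, Zhou and Ren for the generalized linear complementarity problem (GLCP) over a polyhedral cone converges globally at a Q-linear rate. The problem is assumed to be solvable and monotone on its feasible set, and its matrix $M$ to have full column rank. The iterates are assumed to exist, which is automatic when $M$ is square. The proof uses no error bound theorem and no strong monotonicity. The rate holds in the norm $\|Mu\|$, and an example shows that this norm cannot in general be replaced by the Euclidean one.

**AMS Subject Classification:** 90C33, 65K15

**Key Words:** GLCP, projection-type method, Fejér monotonicity, Q-linear convergence

## 1. Introduction

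Consider affine maps $F(u)=Mu+p$ and $G(u)=Nu+q$ from $R^n$ to $R^m$, a polyhedral cone $\mathcal K\subset R^m$, and its dual cone $\mathcal K^0=\{w\mid \langle z,w\rangle\ge0 \text{ for all } z\in\mathcal K\}$. The GLCP asks for $u^*\in R^n$ with

$$F(u^*)\in\mathcal K,\qquad G(u^*)\in\mathcal K^0,\qquad \langle F(u^*),G(u^*)\rangle=0. \tag{1.1}$$

We write $X=\{u\mid F(u)\in\mathcal K\}$ for the feasible set and $X^*$ for the solution set, and we suppose throughout that $X^*\neq\emptyset$.

Sun, Zhou and Ren [12] solve (1.1) by a projection method of the type developed for variational inequalities by Solodov and Tseng [10] and D. Sun [11]. Their main result (Theorems 4.5 and 4.7 of [12]) asserts global Q-linear convergence under a rank condition and a positive semi-definiteness condition. Their proof passes through a variational inequality, a uniqueness theorem and an error bound. The last two rest on strong monotonicity, inequality (2.2) of [12], which does not follow from semi-definiteness. It fails, for instance, in their Example 5.1, where $M=I$ and $N+N^\top$ has rank one.

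The established way to treat semi-definite problems is the polyhedral error bound of Robinson [7] and Luo and Tseng [5] (see [10, 13]). One splits the residual into affine pieces, applies Hoffman's theorem [4] on the pieces that contain a solution, and bounds the residual from below on the others. One must then compare residuals for different stepsizes, and pass from the distance to $X^*$ to the distance to the limit. A recent concise treatment along these lines, for averaged piecewise linear maps, is given by van Treek, Peña, Vera and Zuluaga [14, Theorems 2 and 4].

The proof below needs none of these steps. If the residual were negligible compared with the error, a limiting error direction would lead from the limit to another solution. The iterates would then move away from that solution as they converge, which the basic descent inequality forbids.

The ingredients have precedents. The descent inequality (Lemma 3.1) is the usual one for such methods [10, 11, 12]. Lemma 2.2 is a form of the reduction lemma for polyhedral sets, and arguments with normalized errors are familiar from the study of isolated calmness (see [2]). That limiting error directions are normal to the solution set was shown by Rockafellar [9] for the proximal point algorithm, and by Bauschke, Krishan Lal and Wang [1, Theorem 3.1] for Fejér monotone sequences. Our contribution is to combine these ideas so that they yield the rate directly. All three are proved here in the form needed.

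Two points in the statement of [12] need care, and Section 4 shows that neither can be ignored.

- The Q-linear rate holds in the norm $\|Mu\|$. The Euclidean assertion of [12] follows when $M^\top M$ is a multiple of the identity, but it is false in general. In the Euclidean norm the convergence is still R-linear.
- For nonsquare $M$, the equations that define the iterates need not be solvable. As in [12], the theorem concerns the sequences that the algorithm does generate.

Our contraction factor may depend on the sequence and is not explicit. Under the strong monotonicity used in [12], we also obtain an explicit factor.

As to notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|u\|_M=\|Mu\|$, and $P_{\mathcal K}$ is the orthogonal projection onto $\mathcal K$.

## 2. Preliminary

This section fixes the hypothesis and proves the one geometric lemma that we need.

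**Assumption 2.1.** (i) $M$ has full column rank. (ii) $\langle F(u)-F(v),G(u)-G(v)\rangle\ge0$ for all $u,v\in X$.

By (i), $\|\cdot\|_M$ is a norm. Put $M_L^{-1}=(M^\top M)^{-1}M^\top$ and $T=NM_L^{-1}$, so that

$$G(u)-G(v)=T\big(F(u)-F(v)\big). \tag{2.1}$$

Thus (ii) says that $T$ is positive semi-definite on the vectors $M(u-v)$ with $u,v\in X$. This is the sense in which Assumption 2.1 of [12] is used there. It holds in particular when $T$ is positive semi-definite on $R^m$.

Define

$$\Gamma=\{(z,w)\in\mathcal K\times\mathcal K^0\mid\langle z,w\rangle=0\},\qquad H(u)=(F(u),G(u)).$$

The set $\Gamma$ is closed, and $u\in X^*$ if and only if $H(u)\in\Gamma$. The following textbook facts are all that we quote (see [3] and [8, Section 19]).

**Lemma 2.1.** *(i) $z=P_{\mathcal K}(x)$ if and only if $(z,z-x)\in\Gamma$. (ii) $P_{\mathcal K}$ is nonexpansive. (iii) $\mathcal K^0$ is a polyhedral cone.*

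For $\rho>0$ let $R(u,\rho)=F(u)-P_{\mathcal K}[F(u)-\rho G(u)]$. By Lemma 2.1(i), $R(u,\rho)=0$ if and only if $u\in X^*$.

**Lemma 2.2.** *Let $\bar\xi,\xi^k\in\Gamma$ and $t_k>0$. If $t_k\to0$ and $(\xi^k-\bar\xi)/t_k\to\eta$, then $\bar\xi+\varepsilon\eta\in\Gamma$ for some $\varepsilon>0$.*

*Proof.* The cone $\mathcal K\times\mathcal K^0$ is given by finitely many inequalities $\langle a,\xi\rangle\ge0$. If one of them is tight at $\bar\xi$, then $\langle a,\eta\rangle=\lim\langle a,\xi^k\rangle/t_k\ge0$. The others remain strict near $\bar\xi$. Hence $(\hat z,\hat w):=\bar\xi+\varepsilon\eta\in\mathcal K\times\mathcal K^0$ for some $\varepsilon>0$, and so $\langle\hat z,\hat w\rangle\ge0$.

Write $\bar\xi=(\bar z,\bar w)$ and $\xi^k=(z^k,w^k)$. For $s\ge1$,

$$\big\langle \bar z+s(z^k-\bar z),\ \bar w+s(w^k-\bar w)\big\rangle=s(1-s)\big(\langle\bar z,w^k\rangle+\langle z^k,\bar w\rangle\big)\le0 .$$

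Taking $s=\varepsilon/t_k$ and letting $k\to\infty$ gives $\langle\hat z,\hat w\rangle\le0$. □

## 3. Algorithm and Convergence

The following is Algorithm 4.1 of [12] in our notation.

**Algorithm 3.1.**

*Initial Step.* Fix $\sigma,\gamma\in(0,1)$, $\varphi\in(0,2)$ and $u^0\in X$.

*Iterative Step.* Stop if $u^k\in X^*$, that is, if the residual vanishes. Otherwise let $\rho_k$ be the first of the numbers $\rho=1,\gamma,\gamma^2,\dots$ for which

$$\rho\|TR(u^k,\rho)\|\le\sigma\|R(u^k,\rho)\|. \tag{3.1}$$

Set

$$r^k=R(u^k,\rho_k),\qquad d_k=-(r^k-\rho_kTr^k),\qquad \alpha_k=(1-\sigma)\|r^k\|^2/\|d_k\|^2,$$

and determine $v^k$ and $u^{k+1}$ from

$$F(v^k)=P_{\mathcal K}[F(u^k)-\rho_kG(u^k)],\qquad F(u^{k+1})=P_{\mathcal K}[F(u^k)+\varphi\alpha_kd_k]. \tag{3.2}$$

If the algorithm stops, it has found a solution. From now on, a *generated sequence* is an infinite run in which the equations (3.2) have solutions. For square $M$ they always do.

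Test (3.1) is passed as soon as $\rho\|T\|\le\sigma$. Hence

$$\rho_k\ge\tau:=\min\{1,\gamma\sigma/\|T\|\},$$

where $\tau=1$ if $T=0$. Put

$$y^k=F(u^k),\qquad z^k=F(v^k)=y^k-r^k,\qquad w^k=G(u^k)-r^k/\rho_k .$$

Lemma 2.1(i) gives $(z^k,\rho_kw^k)\in\Gamma$. Therefore

$$\xi^k:=(z^k,w^k)\in\Gamma,\qquad \|\xi^k-H(u^k)\|\le(1+1/\tau)\|r^k\|. \tag{3.3}$$

**Lemma 3.1.** *Let Assumption 2.1 hold, and put $c=\varphi(2-\varphi)(1-\sigma)^2/(1+\sigma)^2\in(0,1)$. For every generated sequence and every $u^*\in X^*$,*

$$\|u^{k+1}-u^*\|_M^2\le\|u^k-u^*\|_M^2-c\|r^k\|^2. \tag{3.4}$$

*Proof.* By (3.1), $\|r^k+d_k\|\le\sigma\|r^k\|$. Hence $\langle r^k,-d_k\rangle\ge(1-\sigma)\|r^k\|^2$ and $0<\|d_k\|\le(1+\sigma)\|r^k\|$. In particular, $\alpha_k\ge(1-\sigma)/(1+\sigma)^2$.

Let $(y^*,w^*)=H(u^*)$. By (2.1), $-d_k=\rho_k(G(v^k)-w^k)$. Since $(z^k,w^k)$ and $(y^*,w^*)$ lie in $\Gamma$,

$$\langle z^k-y^*,w^*-w^k\rangle=\langle z^k,w^*\rangle+\langle y^*,w^k\rangle\ge0 .$$

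Consequently, by Assumption 2.1(ii),

$$\langle z^k-y^*,-d_k\rangle\ge\rho_k\langle z^k-y^*,G(v^k)-w^*\rangle\ge0. \tag{3.5}$$

As $y^k=z^k+r^k$, it follows that $\langle y^k-y^*,-d_k\rangle\ge(1-\sigma)\|r^k\|^2$. Nonexpansiveness of $P_{\mathcal K}$ and the definition of $\alpha_k$ now give

$$
\begin{aligned}
\|y^{k+1}-y^*\|^2&\le\|y^k-y^*\|^2-2\varphi\alpha_k\langle y^k-y^*,-d_k\rangle+\varphi^2\alpha_k^2\|d_k\|^2\\
&\le\|y^k-y^*\|^2-\varphi(2-\varphi)(1-\sigma)\alpha_k\|r^k\|^2 .
\end{aligned}\tag{3.6}
$$

The lower bound on $\alpha_k$ yields (3.4). □

**Theorem 3.2.** *Under Assumption 2.1, every generated sequence $\{u^k\}$ converges to a solution $\bar u$ of the GLCP. Moreover, there is $\vartheta\in(0,1)$, which may depend on the sequence, such that*

$$\|u^{k+1}-\bar u\|_M\le\vartheta\|u^k-\bar u\|_M\qquad\text{for all }k\ge0. \tag{3.7}$$

*Proof.* By (3.4), $\{u^k\}$ is bounded and $r^k\to0$. Let $\bar u$ be a cluster point. By (3.3), $H(\bar u)\in\Gamma$, so $\bar u\in X^*$. The positive numbers $t_k=\|u^k-\bar u\|_M$ are then nonincreasing by (3.4), and hence tend to $0$.

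It suffices to find $\kappa\in(0,1]$ with $\|r^k\|\ge\kappa t_k$ for all $k$, since (3.4) then gives (3.7) with $\vartheta^2=1-c\kappa^2$. Suppose there is no such $\kappa$. Because every $r^k$ is nonzero, there is a subsequence along which

$$\|r^k\|/t_k\to0,\qquad h^k:=(u^k-\bar u)/t_k\to h,\qquad\|h\|_M=1 .$$

Along it, (3.3) gives $(\xi^k-H(\bar u))/t_k\to(Mh,Nh)$. By Lemma 2.2, for some $\varepsilon>0$,

$$H(\bar u+\varepsilon h)=H(\bar u)+\varepsilon(Mh,Nh)\in\Gamma .$$

Thus $\bar u+\varepsilon h$ is a solution. By (3.4), the $M$-distance from the iterates to this solution is nonincreasing, so it is never smaller than its limit $\varepsilon$. That is,

$$\varepsilon^2\le\|t_kh^k-\varepsilon h\|_M^2=t_k^2-2\varepsilon t_k\langle Mh^k,Mh\rangle+\varepsilon^2 .$$

Hence $2\varepsilon\langle Mh^k,Mh\rangle\le t_k$. Passing to the limit along the subsequence gives $2\varepsilon\le0$, a contradiction. □

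This completes the proof of the main result. The rest of the paper compares it with the statement in [12].

**Remark 3.1.** In the Euclidean norm, (3.7) gives

$$\|u^{k+j}-\bar u\|\le\|M\|\,\|M_L^{-1}\|\,\vartheta^j\|u^k-\bar u\|\qquad\text{for all }j,k\ge0 .$$

If $M^\top M$ is a multiple of the identity, (3.7) is itself a Euclidean Q-linear estimate.

**Remark 3.2.** If $T$ is positive semi-definite on $R^m$, only the points $u^k$ need to exist, and the points $v^k$ may be dispensed with. Indeed, $\{y^k\}$ is then a generated sequence for the square problem with maps $y\mapsto y$ and $y\mapsto T(y-p)+q$, to which Theorem 3.2 applies. Its limit lies in the closed set $F(R^n)$, and so equals $F(\bar u)$ with $\bar u\in X^*$.

Under strong monotonicity, an explicit factor comes from the term discarded in (3.5).

**Corollary 3.3.** *Let Assumption 2.1 hold, and suppose that for some $\beta>0$*

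$$\langle F(u)-F(v),G(u)-G(v)\rangle\ge\beta\|u-v\|_M^2\qquad\text{for all }u,v\in X .$$

*Then (3.7) holds for every generated sequence with $\vartheta^2=1-c\,\tau\beta/(1+\tau\beta)$.*

*Proof.* Take $u^*=\bar u$. The middle term of (3.5) is now at least $\tau\beta\|z^k-y^*\|^2$. Since $2\varphi\alpha_k\ge c$, the computation (3.6) gives

$$\|y^{k+1}-y^*\|^2\le\|y^k-y^*\|^2-c\big(\|r^k\|^2+\tau\beta\|z^k-y^*\|^2\big).$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|y^k-y^*\|^2\le\Big(1+\frac1{\tau\beta}\Big)\big(\|r^k\|^2+\tau\beta\|z^k-y^*\|^2\big).$$

The two estimates give the claim. □

**Remark 3.3.** The upper bound on $\beta$ in Theorem 4.7 of [12] is not needed. The squared factor displayed in the proof of that theorem is

$$1-\frac{\varphi(2-\varphi)(1-\sigma)^2}{2(1+\sigma^2)}\Big(\frac{\tau\beta}{1+\|T\|}\Big)^2,$$

where we have restored the backtracking factor $\gamma$, omitted there, in $\tau$. The value in Corollary 3.3 is no larger, because $(1+\sigma)^2\le2(1+\sigma^2)$ and $\tau\beta\le\|T\|$.

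## 4. Examples

The first example shows that Q-linear convergence can fail in the Euclidean norm, even for a square, strongly monotone problem.

**Example 4.1.** Let $\mathcal K=R^2$, $p=q=0$, $\sigma=1/2$, $\varphi=1$, $u^0=(1,0)^\top$, and

$$M=\begin{pmatrix}1&0\\0&1/10\end{pmatrix},\qquad T=\frac14\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad N=TM .$$

Then $X^*=\{0\}$. Strong monotonicity holds with $\beta=1/4$, which also satisfies the bound on $\beta$ in [12].

Identify $R^2$ with the complex plane, so that $T$ is multiplication by $(1+i)/4$. Since $\|T\|<\sigma$, every step has

$$\rho_k=1,\qquad r^k=\frac{1+i}{4}\,y^k,\qquad d_k=-\frac{2+i}{8}\,y^k,\qquad\alpha_k=\frac45 .$$

Hence $y^k=\lambda^k$ with $\lambda=(8-i)/10$, and $u^k=(\operatorname{Re}\lambda^k,\,10\operatorname{Im}\lambda^k)^\top$. The powers of the unit complex number $\lambda/|\lambda|$ tend to $1$ along a subsequence. Along it,

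$$\frac{\|u^{k+1}\|}{\|u^k\|}\to\frac{\|u^1\|}{\|u^0\|}=\sqrt{1.64}>1 .$$

So the Euclidean error increases infinitely often. The step of [12] that fails is the last inequality in the proof of Lemma 4.4 there, which uses $\|u^k-u^*\|\le\|M_L^{-1}\|\,\|F(u^k)-F(u^*)\|$ in the reverse direction.

The second example shows that, for nonsquare $M$, the existence of the iterates does not follow from Assumption 2.1.

**Example 4.2.** Let $n=1$, $\mathcal K=R^2_+$, $F(u)=(u,u+1)^\top$ and $G(u)=(1,0)^\top$. Assumption 2.1 holds with $T=0$, and $X^*=\{0\}$.

From $u^0=1$ we get $y^0=(1,2)^\top$ and $r^0=-d_0=(1,0)^\top$. Both right-hand sides in (3.2) have second coordinate $2$ and first coordinate less than $1$, so neither equation is solvable. Continuing the recursion for $y^k$ in $R^2$ without solving for $u^k$ does not help: the second coordinate stays equal to $2$, whereas $F(X^*)=\{(0,1)^\top\}$.

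For background on projection methods for general variational inequalities, on which the algorithm of [12] is based, see [6].
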